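# A Short Proof of the Relative Error Guarantee for Tracking Top-K Influential Vertices

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Yang, Wang, Jin, Pei and Chen track the $k$ most influential vertices of a dynamic network by keeping just enough reverse reachable (RR) sets to hold the $k$-th largest degree at a fixed level. Their main theorem says that, with high probability, the output contains every top-$k$ vertex and no vertex of influence below $(1-\frac{61}{15}\epsilon)I^k$, where $I^k$ is the $k$-th largest influence. In this paper, we derive the theorem from the Chernoff bound, the fact that degrees grow with the sample, and one union bound. The algorithm, the parameter range and the failure probability are unchanged. The argument also improves the factor to $(\frac{1-\epsilon}{1+\epsilon})^2$, and shows that one of the algorithm's two collections of RR sets can be dropped.

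## I. Introduction

Many applications of social networks need to know which users are currently the most influential. The usual way to estimate influence is to sample RR sets [1]. The number of samples needed for a given relative error depends on the unknown influence, and it changes as the network evolves.

Yang *et al.* [12] let the sample decide its own size. They keep RR sets until the $k$-th largest degree equals a fixed number $r$, and report the vertices whose degrees in a second sample of the same size reach a fixed number $T$. Their main result [12, Theorem 2] is that this gives full recall and a relative error of $O(\epsilon)$.

The algorithm is simple, but its analysis is long. It extends the Stopping Rule Theorem of [5], assigns every vertex an accuracy parameter computed from its observed degree, and treats small and large parameters separately. It then derives two bounds on $I^k$ and combines them with a further concentration lemma for the second sample.

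In this paper, we observe that no individual influence has to be estimated. The algorithm uses a degree only by comparing it with $r$ or $T$. Since a degree never decreases as a sample is extended, such a comparison can be controlled at all sample sizes by inspecting two deterministic ones. This is Lemma 1, whose proof takes a few lines. The main theorem then follows from the definition of the $k$-th largest value.

The rest of the paper proceeds as follows. Section II discusses earlier work and Section III fixes the setting. Section IV presents the main theorem. Section V shows that the same lemma gives the influence maximization guarantee of [12], and Section VI concludes. The Appendix contains the proofs.

## II. Related Work

### A. Influence Computation in Static Networks

Kempe *et al.* [7] formulated influence maximization (IM) under the Linear Threshold (LT) and Independent Cascade (IC) models. Borgs *et al.* [1] introduced RR sets, and Tang *et al.* [10] refined their analysis. Chen and Teng [4] used RR sets to approximate individual influence. Cao *et al.* [2] studied top-$k$ selection with relative error for bandits. These works analyze algorithms different from the one considered here.

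### B. Tracking Influential Vertices

Ohsaka *et al.* [9] and Yang *et al.* [14] showed how to update RR sets when the network changes, and [14] tracks the top-$k$ vertices with an absolute error. The relative error guarantee is due to [12], and later appeared in the conference paper [13]. Our numbering and comparisons refer to [12], whose proof is the only one we have examined.

### C. Samples of Random Size

Chen [3] pointed out that tail bounds for a fixed number of RR sets cannot simply be applied to a random number of them. For monotone counts there is a classical remedy, and we claim no novelty for it. Dagum *et al.* [5] prove their Stopping Rule Theorem by passing to two deterministic times. Freedman [6] bounds the probability that a sum and its accumulated mean lie on opposite sides of two fixed levels, which is the form of our Lemma 1. Closest in spirit is Thorup [11], who reduces bottom-$k$ sampling to four events with fixed thresholds. Our contribution is to show that this device can replace the whole analysis of the top-$k$ algorithm in [12], with no loss in its constants.

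## III. Preliminaries

In this section, we describe the sampling model and the one probabilistic tool that we need. Table I collects the notation.

| Notation | Description |
|---|---|
| $n$ | The number of vertices, $n=\lvert V\rvert$ |
| $I(S)$, $I_v$ | The influence spread of a set $S$, and of a vertex $v$ |
| $I^k$ | The $k$-th largest of the values $I_v$ |
| $\mathcal R_i$, $M_i$ | A collection of RR sets and its size, $i=1,2$ |
| $\mathcal D_i(S)$, $\mathcal D_i(v)$ | The degree: the number of sets in $\mathcal R_i$ that meet $S$, or contain $v$ |
| $\mathcal D_1^k$ | The $k$-th largest of the values $\mathcal D_1(v)$ |
| $c$ | $4(e-2)=2.873\ldots$ |
| $\Upsilon_1(\epsilon,\delta)$ | $1+(1+\epsilon)\,c\,\epsilon^{-2}\ln\frac2\delta$ |

TABLE I. Notation.

### A. Polling Estimation of Influence Spread

Both the LT and the IC model define a random subgraph of live edges, and $I(S)$ is the expected number of vertices reachable from $S$ in this subgraph [7]. In particular, $I_v\ge1$. A *poll* draws the live edges and a uniformly random root, and outputs the RR set $R$ of all vertices that can reach the root. Averaging over the root gives
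$$\Pr\{R\cap S\neq\emptyset\}=I(S)/n .$$
So the degree of $v$ in $m$ independent polls is binomial with mean $mI_v/n$.

### B. RR Sets on Dynamic Networks

As in [12], the guarantees concern a query at a given point of the update stream, and the maintained sets are regarded as polls of the current network. Precisely, we work in the following model.

> **(P)** For $i=1,2$, the collection $\mathcal R_i$ consists of the first $M_i$ terms of a sequence of independent polls of the current network.

The sizes $M_i$ may be arbitrary random variables, and the two sequences may depend on each other. The analysis in [12] uses a special case of (P), in which $M_1$ is a stopping time and $\mathcal R_2$ is drawn independently given its size. A remark in the Appendix gives an explicit insertion and deletion rule that preserves (P).

### C. The Chernoff Bound and Fixed Thresholds

We use the standard Chernoff bound in the following form. If $X$ is binomial and $0<x<y$, then
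$$E[X]\le x\ \Longrightarrow\ \Pr\{X\ge y\}\le\exp\Big(-\frac{(y-x)^2}{x+y}\Big),\tag{1}$$
$$E[X]\ge y\ \Longrightarrow\ \Pr\{X\le x\}\le\exp\Big(-\frac{(y-x)^2}{2y}\Big).\tag{2}$$

It follows that comparing a count with a fixed threshold is reliable at all sample sizes at once.

**Lemma 1.** *Let $X_m$ be the number of successes among the first $m$ terms of a sequence of independent trials with success probability $p>0$. Fix $t>0$ and $\gamma>1$. Each of the statements*

*(a) for all $m$, if $X_m\ge t$ then $mp>t/\gamma$;*

*(b) for all $m$, if $X_m\le t$ then $mp<\gamma t$*

*fails with probability at most $\exp\big(-\frac{(\gamma-1)^2}{\gamma(\gamma+1)}\,t\big)$.*

Since (a) and (b) speak of all $m$, we may apply them to a sample size chosen in any way.

## IV. Tracking Top-$k$ Individuals

### A. Algorithm

Let $1\le k\le n$. The algorithm of [12] uses the two thresholds
$$r=\Big\lceil\Upsilon_1\Big(\epsilon,\frac\delta n\Big)\Big\rceil,\qquad T=\frac{1-\epsilon}{1+\epsilon}\,r .$$

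1. When the network changes, it updates $\mathcal R_1$ and $\mathcal R_2$ by the method of [14].
2. It adds or deletes RR sets so that $\mathcal D_1^k=r$ and $M_1=M_2$. We call this common size $M$.
3. It answers a query with $S=\{v:\mathcal D_2(v)\ge T\}$.

### B. Analysis of Sample Size

The idea is to put all vertices on the common scale $\lambda_v=MI_v/n$. Write $\mu=r/(1+\epsilon)$, so that the thresholds are $(1\pm\epsilon)\mu$. By Lemma 1, the comparisons with $r$ place the $k$-th largest $\lambda_v$ between $\mu$ and $(1+\epsilon)^2\mu$. The comparisons with $T$ accept every vertex above $\mu$ and reject every vertex below $(1-\epsilon)^2\mu$. These two facts give the theorem.

**Theorem 1.** *Let $0<\epsilon\le\frac13$, $0<\delta\le\frac14$ and $B=c\ln\frac{2n}\delta$. With probability at least $1-2\delta$, the set $S$ contains every vertex $v$ with $I_v\ge I^k$, and*
$$\min_{u\in S}I_u\ \ge\ \Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2I^k\ \ge\ \Big[\Big(1-\frac{\epsilon^2}B\Big)\frac{(1-\epsilon)^2}{1+\epsilon}-\epsilon\Big]I^k\ \ge\ \Big(1-\frac{61}{15}\epsilon\Big)I^k .$$

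The last two bounds are those of [12, Theorem 2]. That statement leaves the probability implicit, and its proof gives the same value $1-2\delta$.

**Remark.** The second collection was introduced in [12] because its concentration lemma does not apply to the sample that determined the size. Model (P) allows the two sequences to coincide. Hence Theorem 1 also holds with $\mathcal R_2=\mathcal R_1$, which halves the number of RR sets.

**Comparison to [12].** The proof in [12] rests on the Stopping Rule Theorem, an extension of that theorem, martingale inequalities, four lemmas and a corollary that combines two of them. We replace all of these by Lemma 1. There are no data-dependent accuracy parameters, no case distinction between vertices, and no conditioning on $\mathcal R_1$. The bound is also better. At $\epsilon=0.1$ the guaranteed relative error falls from about $36.5\%$ to $33.1\%$. At $\epsilon=\frac13$ the bound of [12] is vacuous, while ours is $I^k/4$.

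## V. Influence Maximization Queries

For completeness, we also prove the second guarantee of [12], its Theorem 3. Let $k_{max}\le n/2$ and $N=\binom n{k_{max}}$. The algorithm maintains
$$\mathcal D_1^1=\Big\lceil\Upsilon_1\Big(\epsilon,\frac{2\delta}{3n}\Big)\Big\rceil,\qquad M_2=\Big\lceil M_1\,\frac{\ln(3N/(2\delta))}{\ln(2n/\delta)}\Big\rceil .$$
Here, as in [12], we assume in addition to (P) that given $\mathcal R_1$, the collection $\mathcal R_2$ consists of $M_2$ independent polls.

A query with $1\le k\le k_{max}$ is answered by running the greedy coverage algorithm on $\mathcal R_2$. By [8], its output $S_k$ satisfies $\mathcal D_2(S_k)\ge(1-\frac1e)\mathcal D_2(A)$ for every $k$-set $A$. Let $S_k^*$ be a $k$-set of maximum influence.

**Theorem 2.** *For $\epsilon>0$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$I(S_k)\ge\Big[1-\frac1e-\Big(2-\frac1e\Big)\epsilon\Big]I(S_k^*).$$

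Lemma 1(a) supplies the lower bound on the sample size. The remainder is the usual union bound over seed sets [1], [10], [12].

## VI. Conclusion

In this paper, we obtained the top-$k$ guarantee of [12] from four threshold comparisons per vertex. The argument gives a smaller error and needs only one collection of RR sets. It uses nothing about networks beyond the identity $\Pr\{v\in R\}=I_v/n$, so it applies to finding the most frequent elements of any random set that can be sampled independently.

## Appendix

**Proof of Lemma 1.** Let $m_-=\lfloor t/(\gamma p)\rfloor$ and $m_+=\lceil\gamma t/p\rceil$. The count $X_m$ is nondecreasing in $m$. If (a) fails at some $m$, then $m\le m_-$, so $X_{m_-}\ge t$. If (b) fails at some $m$, then $m\ge m_+$, so $X_{m_+}\le t$. Applying (1) with $(x,y)=(t/\gamma,t)$ and (2) with $(x,y)=(t,\gamma t)$ gives
$$\Pr\{X_{m_-}\ge t\}\le\exp\Big(-\frac{(\gamma-1)^2\,t}{\gamma(\gamma+1)}\Big),\qquad \Pr\{X_{m_+}\le t\}\le\exp\Big(-\frac{(\gamma-1)^2\,t}{2\gamma}\Big).$$
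The second bound is at most the first, because $\gamma+1>2$. ∎

**Proof of Theorem 1.** Put $\mu=r/(1+\epsilon)$ and $\lambda_v=MI_v/n$. Then $T=(1-\epsilon)\mu$ and $\epsilon^2\mu\ge B$.

For each vertex $v$, apply Lemma 1 with $p=I_v/n$ to the first sequence with $(t,\gamma)=(r,1+\epsilon)$, and to the second with $(t,\gamma)=(T,\frac1{1-\epsilon})$. The exponents are
$$\frac{1}{2+\epsilon}\,\epsilon^2\mu\qquad\text{and}\qquad\frac{1-\epsilon}{2-\epsilon}\,\epsilon^2\mu .$$
Since $\epsilon\le\frac13$, both are at least $\frac25B>\ln\frac{2n}\delta$. So each of the $4n$ statements fails with probability at most $\frac\delta{2n}$. Taking $m=M$, we find that with probability at least $1-2\delta$, every $v$ satisfies
$$\mathcal D_1(v)\ge r\ \Rightarrow\ \lambda_v>\mu,\qquad\qquad \mathcal D_1(v)\le r\ \Rightarrow\ \lambda_v<(1+\epsilon)^2\mu,\tag{3}$$
$$\mathcal D_2(v)\ge T\ \Rightarrow\ \lambda_v>(1-\epsilon)^2\mu,\qquad\qquad \mathcal D_2(v)\le T\ \Rightarrow\ \lambda_v<\mu.\tag{4}$$

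Let $\lambda=MI^k/n$, the $k$-th largest $\lambda_v$. Since $\mathcal D_1^k=r$, at least $k$ vertices have $\mathcal D_1(v)\ge r$, and at least $n-k+1$ have $\mathcal D_1(v)\le r$. Thus (3) gives
$$\mu<\lambda<(1+\epsilon)^2\mu .$$
Now use (4). If $v\notin S$, then $\lambda_v<\mu<\lambda$, so $I_v<I^k$. If $v\in S$, then $\lambda_v>(1-\epsilon)^2\mu>(\frac{1-\epsilon}{1+\epsilon})^2\lambda$, so $I_v>(\frac{1-\epsilon}{1+\epsilon})^2I^k$.

It remains to compare the constants. The bracket in the theorem equals $\beta=1-\frac{4\epsilon}{1+\epsilon}-\frac{\epsilon^2(1-\epsilon)^2}{B(1+\epsilon)}$. Using $B\ge c\ln8>5$ and $\epsilon\le\frac13$, we get
$$\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2=1-\frac{4\epsilon}{(1+\epsilon)^2}\ \ge\ \beta\ \ge\ 1-4\epsilon-\frac{\epsilon^2}B\ \ge\ 1-\frac{61}{15}\epsilon .\qquad∎$$

**Proof of Theorem 2.** Let $\alpha=(1-\frac1e)(1-\epsilon)-\epsilon$, which is the factor in the theorem. We may assume $\alpha>0$, so $\epsilon<\frac12$ and $2+\epsilon<c$.

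For each vertex, apply Lemma 1(a) to the first sequence with $t=\lceil\Upsilon_1(\epsilon,\frac{2\delta}{3n})\rceil$ and $\gamma=1+\epsilon$. Since $t/\gamma\ge c\,\epsilon^{-2}\ln\frac{3n}\delta$, each statement fails with probability at most $\frac\delta{3n}$. So with probability at least $1-\frac\delta3$, a vertex $u$ of largest degree in $\mathcal R_1$ has $M_1I_u/n>c\,\epsilon^{-2}\ln\frac{3n}\delta$. As $I(S_k^*)\ge I_u$, this implies
$$\nu:=M_2I(S_k^*)/n\ \ge\ c\,\epsilon^{-2}\ln\frac{3N}{2\delta}.$$

Condition on any $\mathcal R_1$ for which this holds. Call a $k$-set $A$ *bad* if $I(A)<\alpha I(S_k^*)$. By (2), by (1) and by $2\alpha+\epsilon<2$, each of the events
$$\mathcal D_2(S_k^*)\le(1-\epsilon)\nu,\qquad\qquad\mathcal D_2(A)\ge(\alpha+\epsilon)\nu\quad(A\text{ bad})$$
has probability at most $e^{-\epsilon^2\nu/2}\le\frac{2\delta}{3N}$. Since $S_k^*$ is not bad, there are at most $\binom nk\le N$ such events. If none occurs, then
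$$\mathcal D_2(S_k)\ge\Big(1-\frac1e\Big)\mathcal D_2(S_k^*)>(\alpha+\epsilon)\nu,$$
so $S_k$ is not bad. The total failure probability is at most $\frac\delta3+\frac{2\delta}3=\delta$. ∎

**Remark on maintaining (P).** The algorithm of Section IV does not say which RR sets to delete. The following rule realizes (P) for any update stream fixed in advance. Store the sets as a list of pairs, with one set from each collection in every pair. Update each set by the method of [14], which uses independent coins to turn a poll of the old network into a poll of the new one. Then truncate the list, or extend it by fresh pairs, to obtain the *shortest* prefix with $\mathcal D_1^k=r$. This prefix exists almost surely, because $\mathcal D_1^k$ grows by at most one per pair and tends to infinity.

We claim that the list is always distributed as a sequence of independent pairs of polls, cut at the first time that $\mathcal D_1^k=r$. This is true initially. If it is true before an update, then the cut is a stopping time, so appending infinitely many fresh pairs gives an independent sequence for the old network. Updating every term gives an independent sequence for the new network. Its appended terms are independent of the stored ones, so they can serve as the fresh pairs drawn by the rule. The rule cuts this sequence at the first time that $\mathcal D_1^k=r$, which proves the claim by induction. The same argument applies to a single collection.
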